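# Identifying Overlapping, Dependent Topics in 0-1 Data: A Sharp Threshold for Topics of Large Weight

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bingham, Mannila and Seppänen showed that probe distances reveal disjoint topics in 0-1 data, and they conjectured that ε-separable topic models are identifiable. We prove identifiability for every ε < 1/2, for any number of topics, and without assuming that the topics are independent. We assume that each topic sometimes occurs alone, that attribute probabilities are below 1, that off-topic probabilities are at most 1 − 2ε, and that topic weights exceed a constant depending only on ε. For this class the threshold 1/2 is sharp. Our algorithm uses sets of attributes as probes and is not efficient. We show that for every ε > 0 large probe sets are necessary, and that the number of observations must in the worst case be exponential in the number of topics.

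**Categories and Subject Descriptors:** G.3 [Probability and Statistics]; H.2.8 [Database Applications]: Data mining

**General Terms:** Algorithms, Theory

## 1. INTRODUCTION

A document, viewed as a set of words, is usually about several things at once, and so is a shopping basket. The topic model of Bingham, Mannila and Seppänen [3] captures this in a simple way: some topics are switched on, each of them produces some attributes, and we observe the union. The same model is known as a noisy-OR network. In its varying-probability version the topics may depend on each other.

The main theorems of [3] concern varying-probability models with disjoint topics. There the probe distance between two attributes of one topic tends to zero as the data grows. Real topics overlap, and overlap can be measured by ε-separability [15]: each topic spends at most a fraction ε of its weight outside its own attributes. For ε > 0, the analysis in [3] gives a one-sided bound for independent topics, which is informative only when ε is below roughly 1/k for k topics. Its authors conjectured that almost disjoint topics are nevertheless essentially identifiable.

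The difficulty is that ε-separability limits what one topic gives away, but not what one attribute receives. Many topics can conspire against a few attributes and drown out the topic that owns them. The later results that we know of rely on exact zeros among the parameters, hold only for generic parameters, or recover the parameters approximately (see, e.g., [2, 8, 11, 18]). We return to them in Section 6.

We move from ε = 0 to every ε < 1/2, and we recover the whole model: the number of topics, their joint distribution, and all attribute probabilities. Write η = 1 − 2ε. We assume that each topic sometimes occurs alone, that all attribute probabilities are below 1, that off-topic ones are at most η, and that every topic has weight above (8 + 24 ln(2/η))/η. These bounds do not involve k. No parameter needs to be zero, and conspiracy is not restricted. For ε < 1/4, a variant covers topics of arbitrarily small weight, if the weight is spread over several attributes. This proves the conjecture of [3] under explicit nondegeneracy conditions.

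We also show how far such results can go. With dependent topics, identifiability fails at ε = 1/2, and our weight bound is optimal up to its logarithmic factor. For any ε > 0, pairwise statistics such as the probe distance do not suffice, and sets of Ω(k) attributes are needed. In the worst case $2^{\Omega(k)}$ observations are needed as well. We prove an upper bound of $2^{O(k)}$ times a polynomial in the number of attributes, for topics of bounded total intensity whose possible combinations have probability at least $2^{-O(k)}$.

Section 2 sets up the models, and Section 3 presents the algorithm. Section 4 contains the positive results and Section 5 the negative ones. Earlier work is reviewed in Section 6, and Section 7 lists open questions.

## 2. TOPIC MODELS

Let $U$ be a finite set of attributes. A *$k$-topic model* $\mathcal T=(\mu,q)$ consists of a distribution $\mu$ on *patterns* $z\in\{0,1\}^k$ and probabilities $q(i,A)$ for $1\le i\le k$ and $A\in U$. To generate a row, draw $z$ from $\mu$. Each topic $i$ with $z_i=1$ then produces each attribute $A$ independently with probability $q(i,A)$. An attribute has value 1 if some topic produces it. Models that differ only in the order of their topics are considered equal.

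In the *basic model* of [3], $\mu$ is a product distribution with marginals $s_i$. In the *varying-probability model*, $\mu$ is a finite mixture of product distributions. We allow any mixing weights, so $\mu$ is arbitrary.

The *weight* of topic $i$ is $w(i)=\sum_A q(i,A)$. The model is *ε-separable* if there are disjoint *primary sets* $U_1,\dots,U_k\subseteq U$ with $\sum_{A\notin U_i}q(i,A)\le\varepsilon w(i)$ for all $i$. The numbers $q(i,A)$ with $A\notin U_i$ are the *off-topic probabilities*.

We call a model *regular* if all $q(i,A)<1$ and $\mu(e_i)>0$ for every unit vector $e_i$. Some condition on $\mu$ is needed even when $\varepsilon=0$, because two topics that always occur together look like one. A basic model with all $0<s_i<1$ gives every pattern positive probability.

The *intensity* of $A$ in topic $i$ is $\lambda(i,A)=-\ln(1-q(i,A))$. We put $\lambda(i,S)=\sum_{A\in S}\lambda(i,A)$, and we also regard $\lambda$ as a $k\times|U|$ matrix. Let $\bar p(S)$ be the probability that all attributes in $S$ are 0. Then

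$$\bar p(S)=\sum_z\mu(z)\,\bar p(S|z),\qquad \bar p(S|z)=\exp\Big(-\sum_i z_i\lambda(i,S)\Big).\tag{1}$$

These numbers determine the distribution of a row. Given $z$, the attributes are independent.

Our proofs use the following form of separability. Fix $a\in(1,3]$ and put

$$c=2\ln\frac{2}{a-1}\ \ge 0 .$$

Given disjoint sets $U_1,\dots,U_k$, the *margin* of topic $i$ on $V\subseteq U$ is

$$m_i(V)=\lambda(i,V\cap U_i)-a\,\lambda(i,V\setminus U_i).$$

It is additive in $V$. A model with finite intensities is *$a$-dominant* if the sets $U_i$ can be chosen so that

$$m_i(U\setminus R)>3c\quad\text{for all $i$ and all $R\subseteq U_i$ with $|R|\le2$.}$$

For example, a topic is 3-dominant if, after losing any two primary attributes, it still has more than three times as much intensity inside $U_i$ as outside. For disjoint topics this just means having at least three attributes of positive probability.

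## 3. AN ALGORITHM FOR FINDING TOPICS

The probe algorithm of [3], which builds on [4], compares attributes by how they occur with single other attributes. We use sets of attributes as probes. For disjoint $V,V'\subseteq U$, the *probe matrix* of $(V,V')$ has entries $\bar p(S\cup S')$, where $S\subseteq V$ and $S'\subseteq V'$.

**Set-probe algorithm.** The input is the exact function $\bar p$. The algorithm is not told $k$, $\varepsilon$, or the primary sets.

1. Among the partitions of $U$ into three sets $V_1,V_2,V_3$, choose one that maximizes the smallest rank of the three probe matrices. Call this rank $M$.

2. Choose an invertible $M\times M$ submatrix $P$ of the probe matrix of $(V_1,V_2)$. For $A\in V_3$, let $P_A$ have the same rows and columns, with entries $\bar p(S\cup S'\cup\{A\})$. Find an invertible $G$ such that all the matrices $GP_AP^{-1}G^{-1}$ are diagonal.

3. For $j=1,\dots,M$ and $A\in U$, compute
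$$v_j(A)=-\ln\frac{\sum_S\omega(S)\,\bar p(S\cup\{A\})}{\sum_S\omega(S)\,\bar p(S)} .$$
Here $\omega$ is row $j$ of $G$ if $A\notin V_1$, and column $j$ of $(GP)^{-1}$ if $A\in V_1$. The sums run over the sets that index the rows or the columns of $P$, respectively.

4. Keep the vectors $v_j$ that are not nonnegative combinations of the others. Use them as the rows of $\lambda$, set $q=1-e^{-\lambda}$ entrywise, and solve the linear system (1) for $\mu$.

Steps 2 and 3 are the classical decomposition of a three-way table by simultaneous diagonalization [13]. It works when each of the three sets carries enough information to tell all patterns apart. Our task is to prove that such sets exist.

## 4. PROPERTIES OF THE SET-PROBE ALGORITHM

We first split the attributes into three parts on which all topics keep a margin. We then show that each part can detect every pattern. This gives exact recovery for dominant models, and hence for ε-separable ones. Sampling error is treated last.

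A random split need not work, since with many topics some of them will be unlucky. A greedy split works for all $k$.

**LEMMA 1.** *In an $a$-dominant model, $U$ has a partition $V_1,V_2,V_3$ with $m_i(V_r)>c$ for all $i$ and $r$.*

PROOF. Suppose $m_i(V)>c$ for all $i$. We construct $V'\subseteq V$ and attributes $A_i\in V'\cap U_i$ such that

$$c<m_i(V')\le c+\lambda(i,A_i)\quad\text{for all } i.$$

Start with $V'=\emptyset$. While some $i$ has $m_i(V')\le c$, add to $V'$ a new attribute from $V\cap U_i$. One exists, since otherwise $m_i(V')\ge m_i(V)>c$. The process therefore stops with all margins above $c$.

Every $i$ is served at least once, because otherwise $m_i(V')\le0\le c$. Let $A_i$ be the last attribute added for $i$. Just after that addition the margin is at most $c+\lambda(i,A_i)$. Later additions lie outside $U_i$ and cannot increase it.

Apply this construction to $U$, obtaining $V_1$ and attributes $A_i$. Then $m_i(U\setminus V_1)\ge m_i(U\setminus\{A_i\})-c>2c\ge c$. Apply it again to $U\setminus V_1$, obtaining $V_2$ and attributes $B_i$. The remainder $V_3$ satisfies $m_i(V_3)\ge m_i(U\setminus\{A_i,B_i\})-2c>c$. □

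The next lemma is the main step. It turns diagonal dominance of a $k\times k$ matrix into invertibility of a $2^k\times2^k$ matrix. Only row sums appear in it, which is why conspiracy does no harm.

**LEMMA 2.** *Let $W$ be a nonnegative $k\times k$ matrix with row sums $R_i$, and suppose that $W_{ii}-a\sum_{j\ne i}W_{ij}>c$ for all $i$. Then the matrix*

$$K(z,x)=\exp\Big(-\sum_{i,j}z_iW_{ij}x_j\Big),\qquad z,x\in\{0,1\}^k,$$

*is invertible. More precisely, every vector $v$ satisfies*

$$\|v\|_\infty\le\|Kv\|_\infty\prod_i 4e^{R_i/2}\coth(W_{ii}/4).\tag{2}$$

PROOF. We work with functions of $x$. Put $\sigma_j=1-2x_j$ and $\sigma_J=\prod_{j\in J}\sigma_j$. Every function has a unique expansion $F=\sum_JF_J\sigma_J$, and we define

$$\|F\|=\sum_J|F_J|\,a^{|J|}.$$

Since $\sigma_j^2=1$ and $a>1$, we have $\|FF'\|\le\|F\|\,\|F'\|$.

For each $i$ let

$$u_i=\tfrac12W_{ii},\qquad h_i=\tfrac12\sum_{j\ne i}W_{ij}\sigma_j,\qquad g_i=e^{u_i\sigma_i+h_i},\qquad b_i=\tanh(u_i/2).$$

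Then $K(z,x)=\prod_i(e^{-R_i/2}g_i)^{z_i}$. Define $\varphi_i^0=g_i+1$ and $\varphi_i^1=(g_i-1)/b_i$, and put $\varphi^y=\prod_i\varphi_i^{y_i}$ for $y\in\{0,1\}^k$.

*Removing a factor $\sigma_i$.* Fix $i$ and omit the subscript. From $g=e^h(\cosh u+\sigma\sinh u)$ we get

$$\sigma\sinh u=e^{-h}g-\cosh u,\qquad \sigma g\sinh u=g\cosh u-e^h .$$

Add and subtract these identities, and use $b=\sinh u/(\cosh u+1)=(\cosh u-1)/\sinh u$. The result is

$$\begin{aligned}
\sigma\varphi^0&=-\frac{\sinh h}{\sinh u}\,\varphi^0+\Big(1+\frac{\cosh h-1}{\cosh u+1}\Big)\varphi^1,\\
\sigma\varphi^1&=\Big(1-\frac{\cosh h-1}{\cosh u-1}\Big)\varphi^0+\frac{\sinh h}{\sinh u}\,\varphi^1 .
\end{aligned}\tag{3}$$

Let $t=\|h\|=\frac a2\sum_{j\ne i}W_{ij}$. The hypothesis says that $e^{t-u}<(a-1)/2$, and in particular $t<u$. Expanding in power series gives

$$\frac{\|\sinh h\|}{\sinh u}\le\frac{\sinh t}{\sinh u}\le e^{t-u},\qquad
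\frac{\|\cosh h-1\|}{\cosh u-1}\le\frac{\sinh^2(t/2)}{\sinh^2(u/2)}\le e^{t-u}.$$

So in each line of (3), the norms of the two coefficients sum to at most $1+2e^{t-u}$, which is less than $a$.

*A maximum argument.* Let $\nu(F)=\sum_xv(x)F(x)$, and put

$$\beta=\max_{J,y}\ a^{-|J|}\,|\nu(\sigma_J\varphi^y)|.$$

Then $|\nu(F\varphi^y)|\le\beta\|F\|$ for all $F$ and $y$. Suppose that $\beta>0$ and that the maximum is attained at $(J,y)$ with some $i\in J$. By (3),

$$\sigma_J\varphi^y=\sigma_{J\setminus\{i\}}\big(F\varphi^{y}+F'\varphi^{y'}\big),\qquad\|F\|+\|F'\|<a,$$

where $y'$ is $y$ with coordinate $i$ flipped. Hence $|\nu(\sigma_J\varphi^y)|<\beta a^{|J|}$, a contradiction. The maximum is therefore attained with $J=\emptyset$. Expanding $\varphi^y$ in products of the $g_i$, we obtain

$$\beta=\max_y|\nu(\varphi^y)|\le\|Kv\|_\infty\prod_i 2e^{R_i/2}/b_i .$$

The indicator function of a point $x$ has the form $\prod_j(1\pm\sigma_j)/2$, so its norm is at most $2^k$. Also, $1=\prod_i(\varphi_i^0-b_i\varphi_i^1)/2$ is a combination of the $\varphi^y$ whose coefficients have absolute sum at most 1. Applying $\nu$ to the product of these two functions gives $|v(x)|\le2^k\beta$, which proves (2). □

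A *statistic on $V$* is a linear combination of indicators of the events "all attributes in $S$ are 0", with $S\subseteq V$. Its *size* is the absolute sum of its coefficients.

**LEMMA 3.** *Consider an $a$-dominant model and the partition of Lemma 1. For every $r$ and every pattern $z$ there is a statistic $D^r_z$ on $V_r$ such that $E(D_z^r\,|\,z')$ is 1 for $z'=z$ and 0 for all other $z'$. If $a\le2$ and $\lambda(i,U)\le\Lambda$ for all $i$, its size is at most $(24e^{\Lambda/2})^k$.*

PROOF. The matrix $W_{ij}=\lambda(i,V_r\cap U_j)$ satisfies the hypothesis of Lemma 2. Let $S_x$ be the union of the sets $V_r\cap U_j$ with $x_j=1$. Then $\bar p(S_x|z')=K(z',x)$. Give the indicator for $S_x$ the coefficient $K^{-1}(x,z)$.

If $a\le2$, then $W_{ii}>2\ln2$, so $\coth(W_{ii}/4)<3$. By (2), each of the $2^k$ coefficients is at most $(12e^{\Lambda/2})^k$ in absolute value. □

We also need the rows of $\lambda$ to be linearly independent. For any real row vector $\alpha$, sum the inequality $|(\alpha\lambda)(A)|\ge|\alpha_j|\lambda(j,A)-\sum_{i\ne j}|\alpha_i|\lambda(i,A)$ over all $j$ and all $A\in U_j$. This gives

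$$\|\alpha\lambda\|_1\ge\sum_i|\alpha_i|\,m_i(U),\tag{4}$$

and in a dominant model all $m_i(U)$ are positive.

The last lemma compares a dominant model with an arbitrary competitor. It is a quantitative form of the standard uniqueness argument for three-way tables [12, 13].

**LEMMA 4.** *Let $\mathcal T$ be $a$-dominant, with $M$ patterns of positive probability, each of probability at least $\pi$. Let $H\ge1$ bound the sizes of the statistics in Lemma 3, and let $\Gamma\ge8MH^4/\pi^2$. Let $\mathcal T'$ be any model with at most $M$ patterns of positive probability. Suppose that $|\bar p(S)-\bar p'(S)|\le\zeta$ for all $S$, where $\Gamma\zeta<1/2$. Then there is a bijection $z\mapsto y(z)$ between the supports of $\mu$ and $\mu'$ such that*

$$|\bar p(\{A\}|z)-\bar p'(\{A\}|y(z))|\le\Gamma\zeta\quad\text{for all }A\in U.$$

PROOF. Below, $z$ and $y$ range over the two supports. Size is submultiplicative, and the expectations of a statistic under the two models differ by at most $\zeta$ times its size.

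Define the matrices $T_r(z,y)=E'(D_z^r\,|\,y)$, whose entries are at most $H$ in absolute value. Put $B=\mathrm{diag}(\mu')T_2^\top$. By conditional independence, the entries of $T_1B$ are $E'(D_z^1D_{z'}^2)$. Hence $T_1B$ differs from $\mathrm{diag}(\mu)$ by at most $H^2\zeta\le\pi/(2M)$ in each entry. It is therefore invertible, and its inverse has absolute row sums at most $2/\pi$. It follows that $\mu'$ has exactly $M$ patterns, and that $B^{-1}=(T_1B)^{-1}T_1$ has entries bounded by $2H/\pi$.

Let $F$ be a statistic on $V_3$ of size at most $H$. The two matrices

$$T_1\,\mathrm{diag}\big(E'(F|y)\big)\,B\qquad\text{and}\qquad\mathrm{diag}\big(E(F|z)\big)\,T_1B$$

are both entrywise within $H^3\zeta$ of $\mathrm{diag}\big(\mu(z)E(F|z)\big)$. For the first one this follows by comparing the expectations of $D^1_zFD^2_{z'}$. Subtract the two matrices and multiply by $B^{-1}$ on the right. For $r=1$ we get

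$$|T_r(z,y)|\cdot|E'(F|y)-E(F|z)|\le4MH^4\zeta/\pi\le\Gamma\zeta\,\pi/2 .\tag{5}$$

By symmetry, (5) holds for every $r$ and every $F$ of size at most $H$ on one of the two parts other than $V_r$.

Since $\sum_y\mu'(y)T_1(z,y)=E'(D_z^1)\ge\pi-H\zeta\ge\pi/2$, we can choose $y(z)$ with $T_1(z,y(z))\ge\pi/2$. By (5),

$$|E'(F|y(z))-E(F|z)|\le\Gamma\zeta\tag{6}$$

for $F$ on $V_2$ or on $V_3$. Taking $F=D^2_{z'}$ shows that $T_2(z',y(z))>1/2$ exactly when $z'=z$. So $z\mapsto y(z)$ is injective, and hence bijective. Now (5) with $r=2$ gives (6) for $F$ on $V_1$ as well. Finally, let $F$ be the indicator of $A=0$. □

**THEOREM 1.** *Let $\mathcal T=(\mu,q)$ be a regular $k$-topic model that is $a$-dominant for some $a\in(1,3]$.*

*(i) Given the exact probabilities $\bar p$, the set-probe algorithm returns $k$, $q$ and $\mu$. In particular, two such models that generate the same distribution are equal.*

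*(ii) If every pattern has positive probability, then no other model with at most $k$ topics, dominant or not, generates the same distribution.*

PROOF. (i) Let $M_0$ be the size of the support of $\mu$. For any partition, let $F_r(S,z)=\bar p(S|z)$, where $S\subseteq V_r$ and $z$ lies in the support. The probe matrices are $F_r\,\mathrm{diag}(\mu)F_{r'}^\top$, so their ranks are at most $M_0$. All three ranks equal $M_0$ exactly when all three $F_r$ have full column rank. By Lemma 3 some partition has this property. Thus $M=M_0$, and the partition chosen in Step 1 has the property too.

Restrict $F_1$ and $F_2$ to the sets that index $P$. Both become invertible, and

$$P_AP^{-1}=F_1\,\mathrm{diag}\big(\bar p(\{A\}|z)\big)\,F_1^{-1}.$$

The tuple $(\bar p(\{A\}|z))_{A\in V_3}$ determines column $z$ of $F_3$, so these tuples are distinct. Hence $G$ exists, and its rows are those of $F_1^{-1}$ up to order and nonzero scaling.

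Suppose row $j$ of $G$ belongs to the pattern $z$. Since $P=F_1\mathrm{diag}(\mu)F_2^\top$, column $j$ of $(GP)^{-1}$ is a nonzero multiple of column $z$ of $(F_2^{\top})^{-1}$. For both choices of $\omega$ in Step 3, the sum $\sum_S\omega(S)\bar p(S|z')$ is therefore nonzero for $z'=z$ and zero on the rest of the support. As $A\notin S$, the ratio in Step 3 equals $\bar p(\{A\}|z)$. That is, $v_j=z\lambda$.

By (4) the map $\alpha\mapsto\alpha\lambda$ is injective, and by regularity the support contains every $e_i$. A unit vector is not a nonnegative combination of other 0-1 vectors, while every other pattern is such a combination of unit vectors. So Step 4 keeps exactly the rows of $\lambda$. By Lemma 3, the system (1) has a unique solution $\mu$.

(ii) Let $\mathcal T'$ have at most $k$ topics and generate the same distribution. Apply Lemma 4 with $M=2^k$ and $\zeta=0$. It shows that $\mathcal T'$ has $k$ topics, full support and finite intensities, and that the sets $\{z\lambda\}$ and $\{y\lambda'\}$ coincide. Thus $\lambda=Y\lambda'$ and $\lambda'=Z\lambda$ for 0-1 matrices $Y$ and $Z$, and (4) gives $YZ=I$. A 0-1 matrix with a nonnegative inverse is a permutation matrix. So $q'=q$ after reordering, and then $\mu'=\mu$ by Lemma 3. □

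The limit on the number of topics in (ii) cannot be dropped, since every distribution is generated by a model with one topic per attribute.

We now return to ε-separability and obtain our main result. Let

$$L(\eta)=\frac{8+24\ln(2/\eta)}{\eta}.$$

**THEOREM 2.** *Let $\mathcal T$ be a regular ε-separable model. The conclusions of Theorem 1 hold in each of the following cases.*

*(a) We have $\varepsilon<1/2$ and, with $\eta=1-2\varepsilon$, all off-topic probabilities are at most $\eta$ and all weights exceed $L(\eta)$.*

*(b) We have $\varepsilon<1/4$ and, with $\eta=1-4\varepsilon$, all off-topic probabilities are at most $\eta$, all weights are positive, and $q(i,A)\le\eta\,w(i)/4$ for all $A\in U_i$.*

PROOF. Fix $i$, write $w=w(i)$, and let $R\subseteq U_i$ with $|R|\le2$. We use the inequalities $x\le-\ln(1-x)\le x/\sqrt{1-x}$, valid for $0\le x<1$.

We have $\varepsilon=(1-\eta)/j$, with $j=2$ in case (a) and $j=4$ in case (b). For $\varepsilon>0$,

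$$\lambda(i,U\setminus U_i)\le\frac{\varepsilon w}{\sqrt{1-\eta}}=\frac{w\sqrt{1-\eta}}{j}\le\frac{(1-\eta/2)\,w}{j}.$$

For $\varepsilon=0$ the left side is zero, so the final bound holds as well.

In case (a), take $a=1+\eta$. Then

$$m_i(U\setminus R)\ge\frac{(1+\eta)w}{2}-2-\frac{(1+\eta)(1-\eta/2)w}{2}\ge\frac{\eta w}{4}-2>6\ln\frac2\eta=3c.$$

In case (b), take $a=3$. Then

$$m_i(U\setminus R)\ge\frac{(3+\eta)w}{4}-\frac{\eta w}{2}-\frac{3(1-\eta/2)w}{4}=\frac{\eta w}{8}>0=3c.$$

In both cases the model is $a$-dominant. □

For basic models with $0<s_i<1$ that satisfy these hypotheses, both parts of Theorem 1 apply. This is the identifiability conjectured in [3]. When $\varepsilon=0$, the recovered matrix $q$ gives the grouping of the attributes directly. When $\varepsilon>0$ the primary sets need not be unique, but $q$ determines all valid choices.

The same lemmas control sampling error.

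**THEOREM 3.** *Fix $\varepsilon<1/2$ and $\Lambda>0$. Let $\mathcal C$ be the class of models as in Theorem 2(a) that have at most $k$ topics, total intensities $\lambda(i,U)\le\Lambda$, and all nonzero pattern probabilities at least $\pi$. There is a constant $C_\Lambda$ such that, for all $\gamma,\delta\in(0,1)$, some estimator has the following property. Given*

$$N\ge C_\Lambda^{\,k}\ \frac{|U|^2\big(|U|+\ln(1/\delta)\big)}{\pi^4\gamma^2}$$

*independent rows from a model in $\mathcal C$, with probability at least $1-\delta$ it returns the correct number of topics and, up to their order, estimates satisfying $\sum_A|\hat q(i,A)-q(i,A)|\le\gamma$ for all $i$.*

PROOF. Put

$$H=(24e^{\Lambda/2})^k,\qquad\Gamma=\frac{8\cdot2^kH^4}{\pi^2},\qquad\zeta=\frac{\gamma}{4k|U|e^{k\Lambda}\Gamma}.$$

The estimator returns any model in $\mathcal C$ whose probabilities $\bar p(S)$ are all within $\zeta/2$ of the observed frequencies. By Hoeffding's inequality, the true model qualifies except with probability at most $2^{|U|+1}e^{-N\zeta^2/2}$. This is at most $\delta$ for a suitable $C_\Lambda$.

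When the true model qualifies, its probabilities are within $\zeta$ of those of the output. Apply Lemma 4, letting $\mathcal T$ be whichever of the two models has the larger support. All the conditional probabilities in that lemma are at least $e^{-k\Lambda}$. Taking logarithms gives

$$\|z\lambda-y(z)\lambda'\|_1\le|U|e^{k\Lambda}\Gamma\zeta=\gamma/(4k).$$

Both models are regular. So there are 0-1 matrices $Y$ and $Z$ for which every row of $\lambda-Y\lambda'$ and of $\lambda'-Z\lambda$ has $\ell_1$ norm at most $\gamma/(4k)$. Every row of

$$(I-YZ)\lambda=(\lambda-Y\lambda')+Y(\lambda'-Z\lambda)$$

then has norm at most $(k+1)\gamma/(4k)<1$. But $I-YZ$ is an integer matrix and $m_i(U)>6\ln 2>1$, so (4) forces $YZ=I$. Likewise $ZY=I$. The numbers of topics therefore agree, and $Y$ is a permutation matrix. The claim follows because $x\mapsto1-e^{-x}$ is 1-Lipschitz for $x\ge0$. □

## 5. NEGATIVE RESULTS

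### 5.1 Overlap and weight

We first show that in Theorem 2(a) the threshold 1/2 cannot be raised, and that $L(\eta)$ cannot be lowered by more than a logarithmic factor.

**THEOREM 4.** *Let $0<\varepsilon<1/2$ and $\eta=1-2\varepsilon$. There are two regular ε-separable models with different matrices $q$ that generate the same distribution, have off-topic probabilities at most $\eta$, and have weights at least $3/(8\eta)$. For $\varepsilon=1/2$ there are such pairs with arbitrarily large weights and arbitrarily small off-topic probabilities.*

PROOF. Take two topics, exactly one of which is on in each row. Topic $i$ has a private attribute $A_i$ of probability $q_i$. There are also $2n$ shared attributes, each of probability $t/(2n)$ in both topics. Each primary set consists of the private attribute and $n$ shared ones. Consider the two choices

$$\big(\mu(e_1),\mu(e_2),q_1,q_2\big)=\big(\tfrac12,\tfrac12,\tfrac12,\tfrac12\big)\quad\text{and}\quad\big(\tfrac13,\tfrac23,\tfrac34,\tfrac38\big).$$

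In both, the shared attributes have the same distribution and are independent of $(A_1,A_2)$. In both, that pair equals $(1,0)$, $(0,1)$ and $(0,0)$ with probabilities $\frac14$, $\frac14$ and $\frac12$. So the two distributions agree.

Topic $i$ has weight $t+q_i$ and off-topic mass $t/2$, so both models are $\frac12$-separable for every $t$. For $t=3(1-\eta)/(8\eta)$ we have $w(i)\ge3/(8\eta)$ and $t/2\le\varepsilon w(i)$. Taking $n$ large makes the off-topic probabilities as small as we wish. □

### 5.2 Probe size and sample size

Conspiracy does not prevent identification, but it does make it expensive.

**THEOREM 5.** *Fix $0<\varepsilon<1/2$. There is an integer $\ell$ such that the following holds for all $n\ge1$, with $k=2\ell n+2$ and $|U|=\ell k$. There are ε-separable matrices $q$ and $q'$ with entries below 1 that satisfy Theorem 2(a) and have total intensities at most $\ell+1$. There are also attributes $A$ and $B$ such that one topic of $q$ produces each of them with probability $1/2$, while no topic of $q'$ can produce both. Moreover:*

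*(i) For some $\mu$ and $\mu'$ of full support, the models $(\mu,q)$ and $(\mu',q')$ have the same marginal on every set of fewer than $n/2$ attributes.*

*(ii) If the topics are independent with $s_i=1/2$, then $2^{\Omega(k)}$ rows are needed to tell $q$ from $q'$ with success probability $2/3$.*

PROOF. Let $\eta=1-2\varepsilon$ and $\theta=\min(\varepsilon,\eta)$, and take $\ell>2L(\eta)$. Start with a *pool* of $2\ell$ attributes that contains $A$ and $B$. Two *main* topics divide the pool into halves, and each gives probability $1/2$ to the attributes in its half. In $q$ the attributes $A$ and $B$ lie in the same half, and in $q'$ they do not.

Each pool attribute $C$ also has $n$ *helper* topics, which are the same in both matrices. A helper has $\ell$ private attributes of probability $1/2$, and it gives $C$ probability $\theta$. All other entries are zero. Every topic then has weight at least $\ell/2>L(\eta)$ and off-topic mass at most $\theta$, so the stated conditions hold.

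(i) Let $d$ be the largest integer below $n/2$. Write $y$ for the pattern of the helpers, and put $\rho_j=(1-\theta)^{y_j}$. The products $\rho_I=\prod_{j\in I}\rho_j$ form a basis of the functions of $y$. For a subset $S$ of the pool, let $I(S)$ be the set of helpers of the attributes in $S$. For a set $J$ of at most $d$ helpers, define

$$f_{J,S}(y)=\rho_{I(S)}\prod_{j\in J}y_j .$$

These functions are linearly independent. Indeed, $f_{J,S}$ is a combination of basis functions $\rho_I$ for which $I$ differs from $I(S)$ only within $J$. Distinct sets $I(S)$ differ in at least $n>2d$ elements, so distinct sets $S$ use disjoint parts of the basis. For a fixed $S$, the functions are distinct monomials multiplied by one positive function.

In both models, let each main topic be on with probability $\tau$, independently of all other topics. Let $\kappa(S)$ and $\kappa'(S)$ be the probabilities that the main topics produce no attribute of $S$. Both tend to 1 as $\tau\to0$. In the first model, give the helpers the uniform distribution $\nu$. In the second, we seek a distribution $\nu'$ with

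$$\sum_y\nu'(y)f_{J,S}(y)=\frac{\kappa(S)}{\kappa'(S)}\sum_y\nu(y)f_{J,S}(y)\quad\text{for all }J,S.\tag{7}$$

The coefficient matrix of this system has full row rank and does not depend on $\tau$. So there is a solution $\nu'$ that tends to $\nu$ as $\tau\to0$, and it is positive for small $\tau>0$. The equation with $J=S=\emptyset$ says that its entries sum to 1.

Now let $V$ be a set of at most $d$ attributes, and let $S$ be its intersection with the pool. Given $y$, the probability that the helpers produce no attribute of $V$ is $\rho_{I(S)}$ times a function of at most $d$ coordinates of $y$. It is thus a combination of the $f_{J,S}$, with the same coefficients in both models. By (7), $\bar p(V)=\bar p'(V)$. Inclusion–exclusion gives equality of the marginals.

(ii) Couple the two models so that the helpers behave identically. The rows can then differ only if some pool attribute is produced by none of its helpers. This has probability at most $2\ell(1-\theta/2)^n$. Samples of $N$ rows therefore have total variation distance at most $2\ell N(1-\theta/2)^n$. Success probability $2/3$ requires this to be at least $1/3$, and $n=(k-2)/(2\ell)$. □

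With $n=5$, part (i) gives two models that have identical probe distances but group $A$ and $B$ differently. So for no $\varepsilon>0$ can the pairwise methods of [3] cover the class of Theorem 2(a). The models in part (ii) belong to the class of Theorem 3 with $\pi=2^{-k}$, $\Lambda=\ell+1$ and $|U|=\ell k$. For that class and any fixed accuracy $\gamma<1/4$, the sample complexity is thus $2^{\Theta(k)}$.

## 6. RELATED WORK

The model and the identifiability conjecture are due to Bingham, Mannila and Seppänen [3], who took ε-separability from Papadimitriou et al. [15]. The word "conspiracy" is also theirs. For independent topics they bound the probe distance within a topic by $2|U|k\varepsilon/\Delta$, where $\Delta=\min_{i,A\in U_i}s_iq(i,A)$. The distance never exceeds $|U|$, so this bound needs $\varepsilon<\Delta/(2k)$ to be informative. A sequel [16] gives an algorithm based on pairwise lift statistics. These algorithms are much cheaper than ours.

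For independent topics, Halpern and Sontag [10] estimate the parameters when the zero pattern of $q$ is known, and Jernite et al. [11] learn zero patterns that pass a quartet condition. Arora et al. [2] give a polynomial-time tensor method for rare topics and random-like weights. Its error bound does not tend to zero with the sample size.

For dependent topics, Halpern et al. [9] use anchors, which are attributes that depend on a single topic. Gu [8] identifies the graph of a very general model from two such attributes per topic. Lin and Xu [14] dispense with them in Boolean factor models, where an attribute responds to a Boolean function of its topics. These are conditions on which topics affect which attributes. Theorem 2 also applies when every topic affects every attribute.

The closest method is that of Allman et al. [1], who split the variables into three groups and apply Kruskal's theorem [12]. Zhang, Wang and Gu [18] follow this route for dependent binary latent variables without anchors. Their main theorem holds outside a set of parameters of measure zero. We borrow the three-group plan. Our contribution to it is in Lemmas 1 and 2, which establish the rank condition at every point of an explicit region, with a bound on the inverse.

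Gordon and Schulman [6] study this rank condition for general mixtures of product distributions. For $M$ components, Gordon et al. [5] bound the conditioning using $M-1$ attributes that each separate all components. Here $M$ can be $2^k$, while Lemma 2 needs only $k$ groups of attributes.

The maximum argument in Lemma 2 is modelled on the classical proof that diagonally dominant matrices are invertible [17]. The use of a weighted $\ell_1$ norm to control substitutions is familiar from proofs of the Weierstrass division theorem [7].

## 7. CONCLUSIONS

We have shown that regular ε-separable topic models are identifiable for every $\varepsilon<1/2$, if their off-topic probabilities are at most $1-2\varepsilon$ and their weights exceed a constant depending on $\varepsilon$. With dependent topics the threshold is sharp. Both large probe sets and exponentially many observations are needed in the worst case.

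Several questions remain. For topics of small weight we reach only $\varepsilon<1/4$, and we do not know the right threshold. Theorem 4 uses dependent topics, so independent ones might tolerate more overlap. Finally, our algorithm enumerates the partitions of $U$, and the estimator of Theorem 3 is not efficient either. We do not know whether time $2^{O(k)}\mathrm{poly}(|U|)$ can be achieved.
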